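# A Short Proof for Crossing Spanning Trees with Laminar Degree Bounds

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the laminar minimum crossing spanning tree problem, one seeks a cheapest spanning tree that crosses each cut of a laminar family at most a prescribed number of times. Bansal, Khandekar, Könemann, Nagarajan and Peis gave a polynomial time $(1, b+O(\log n))$ bicriteria approximation for it. We give a simpler algorithm and proof, based on two observations:

- The cuts of a laminar family are interval sums in a single signed list, in which each edge occurs four times.
- Fixing every sixteenth prefix sum of this list and re-solving the LP removes at least half of the fractional edges, and changes each of these cuts by at most 16.

Whenever the natural LP relaxation is feasible, this gives a tree that costs at most the LP optimum and exceeds each bound by at most $16\log_2(8n)$.

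## 1 Introduction

Bounds on the vertex degrees of a spanning tree are well understood. If they can be met at all, the algorithm of Singh and Lau [SL07] finds a tree of at most the optimal cost that exceeds each of them by at most one. A natural next step is to bound the number of tree edges leaving each set of a laminar family. The difficulty is that one edge may now cross $\Omega(n)$ of the constrained cuts, and the guarantees for general edge sets [BKN08, KLS08] grow linearly with this number.

The main theorem of Bansal et al. [B+13, Theorem 1] shows that an additive $O(\log n)$ nevertheless suffices, with no loss in cost. Their algorithm repeatedly deletes and merges sets of the family, and most of their analysis tracks the effect of these changes. This paper proves the theorem without changing the family. Section 2 states the result and relates it to earlier work, and Section 3 contains the complete proof.

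## 2 Results, techniques and previous work

### 2.1 Laminar Minimum Crossing Spanning Tree

An instance of *laminar MCST* consists of:

- a connected loopless graph $G=(V,E)$ on $n$ vertices, possibly with parallel edges, and rational edge costs $c$;
- a *laminar* family $\mathcal C$ of nonempty subsets of $V$, meaning that any two members are nested or disjoint;
- a rational degree bound $b(S)$ for each $S\in\mathcal C$.

Let $\delta(S)$ be the set of edges with exactly one end in $S$. The task is to find a cheapest spanning tree $T$ with $|T\cap\delta(S)|\le b(S)$ for all $S\in\mathcal C$.

Write $z(A)=\sum_{e\in A}z_e$, and let $P$ be the convex hull of the incidence vectors of spanning trees. The natural relaxation is

$$\min\{\,c^{\mathsf T}z \;:\; z\in P,\quad z(\delta(S))\le b(S)\ \ \forall S\in\mathcal C\,\}. \tag{1}$$

We prove the theorem of [B+13] in the following explicit form.

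**Theorem 1** *Given an instance of laminar MCST for which (1) is feasible, one can find in deterministic polynomial time a spanning tree $T$ whose cost is at most the optimum of (1), such that*

$$|T\cap\delta(S)|\le b(S)+16\log_2(8n)\qquad\forall S\in\mathcal C.$$

In particular, $T$ costs no more than any tree that satisfies all the bounds.

The only earlier proof we know is the original one. It defines the "local" edges of a set through its grandchildren, and uses uncrossing and a counting argument to find many sets with few local edges. It then either drops the children of such sets or merges leaves in pairs. The violation is bounded by a backward induction over all runs of consecutive siblings in the changing family, with a separate analysis for each operation.

We keep the outline of [B+13], namely $O(\log n)$ rounds that each lose an additive constant. However, there is now only one kind of round, and each round is analyzed on its own. The backward induction is replaced by one remark: a sequence that moves by at most 1 per step, and is zero at least once every 16 steps, stays small. The loss is 16 per round over at most $\log_2(8n)$ rounds, compared with 96 per round over about $\log_{8/7}(2n)$ rounds in [B+13].

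**Origin of the techniques.** Each ingredient has appeared elsewhere.

- Preserving the sums of short blocks while halving the number of fractional variables is the classical method for the discrepancy of permutations [Boh90]; see also [BN26, Section 2.3].
- The closest use of this method is by Bérczi, Liu, Reis and Tarnawski [BLRT26]. They round a fractional matroid basis with $O(\log n)$ error on all prefixes of one order, in which each element occurs once with a weight in $[0,1]$. Our rounding loop is of the same kind as theirs.
- Our list encodes the standard identity "cut = sum of degrees − twice the inside edges". Karger [Kar00], for example, uses it to evaluate the cuts of all subtrees of a rooted tree.
- Lemma 2 is known; see [GRSZ14], and [B+13] for the case used there. We prove it directly, using the exchange step familiar from swap rounding [CVZ10] in place of uncrossing.

The contribution of this paper is the observation that the identity turns all laminar cuts into intervals of one list, so that the block method proves Theorem 1.

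**Other guarantees.** Olver and Zenklusen [OZ18] showed that an additive violation of $o(\log n/\log\log n)$ is NP-hard to achieve, even when $\mathcal C$ is a chain. Klein and Olver [KO23] obtained a constant *multiplicative* violation for laminar families with a constant factor loss in cost, and Blauth and Zenklusen [BZ26] removed the loss in cost. These multiplicative guarantees are incomparable with Theorem 1.

### 2.2 Matroids and lower bounds

The proof controls each cut from both sides, and the only combinatorial property of trees that it uses is an exchange property. It therefore also gives the following, as explained in Appendix A.

**Theorem 2** *Let $G$, $c$ and $\mathcal C$ be as above, let $M$ be a matroid on $E$ given by an independence oracle, and let $a(S)\le b(S)$ be rational bounds. Suppose that some point $z$ of the base polytope of $M$ satisfies $a(S)\le z(\delta(S))\le b(S)$ for all $S\in\mathcal C$. Then one can find in polynomial time a basis that costs no more than any such point and violates each lower and upper bound by at most $16\log_2(8n)$.*

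## 3 Rounding a spanning tree with laminar degree bounds

This section proves Theorem 1. An edge $e$ is *fractional* in $x\in P$ if $0<x_e<1$. A point of $P$ with no fractional edge is the incidence vector of a spanning tree.

We first arrange the cuts along a line.

**Definition 1.** Let $F\subseteq E$. Each edge $uv\in F$ has four *tokens*: two of sign $+1$, labeled $\{u\}$ and $\{v\}$, and two of sign $-1$, both labeled $\{u,v\}$. Given an ordering of all $4|F|$ tokens, let $e_i$ and $\sigma_i$ be the edge and the sign of the $i$-th token. The *prefix sums* of $z\in\mathbb R^E$ are

$$p_j(z)=\sum_{i=1}^{j}\sigma_i\,z_{e_i},\qquad 0\le j\le 4|F|.$$

The four signs of an edge cancel, so $p_0(z)=p_{4|F|}(z)=0$ for all $z$.

**Lemma 1** *For any $F\subseteq E$, the tokens can be ordered in polynomial time so that for each $S\in\mathcal C$ there are indices $i\le j$ with*

$$z(\delta(S)\cap F)=p_j(z)-p_i(z)\qquad\forall z\in\mathbb R^E.$$

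**Proof:** Let $S^*$ be the set of tokens whose label is contained in $S$. If an edge of $F$ has zero, one or two ends in $S$, then the signs of its tokens in $S^*$ add up to $0$, $1$ or $1+1-1-1=0$, respectively. So in any ordering, $z(\delta(S)\cap F)$ is the sum of $\sigma_k z_{e_k}$ over the positions $k$ occupied by $S^*$. It remains to make each $S^*$ consecutive.

Nested sets $S$ give nested sets $S^*$. Disjoint sets give disjoint ones, because labels are nonempty. Hence $\{S^*:S\in\mathcal C\}$ is laminar. List its maximal members one after another, ordering each recursively according to the members properly contained in it, and put the remaining tokens last. Then every $S^*$ is consecutive. ∎

**The algorithm.** Let $x$ be an optimal extreme point of (1). While $x$ has a fractional edge, perform the following *round*.

1. Let $F$ be the set of fractional edges of $x$, and order their tokens as in Lemma 1.
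2. Replace $x$ by an optimal extreme point of

$$
\begin{aligned}
\min\quad & c^{\mathsf T}z\\
\text{s.t.}\quad & z\in P,\\
& z_e=x_e && \forall e\in E\setminus F,\\
& p_{16k}(z)=p_{16k}(x) && \forall\, 1\le k\le \lfloor |F|/4\rfloor .
\end{aligned}
\tag{2}
$$

When no fractional edge is left, output the tree with incidence vector $x$.

The current point $x$ is feasible for (2). So every round can be carried out, and the cost never rises above the optimum of (1). We next show that the rounds make progress.

**Lemma 2** *Let $Q$ be obtained from $P$ by fixing some coordinates to 0 or 1, and by imposing upper bounds, lower bounds or both on $q$ further linear functions. Then every extreme point $y$ of $Q$ has at most $2q$ fractional edges.*

**Proof:** Write $y$ as a convex combination of spanning trees with positive weights, and let $e$ be fractional in $y$. The combination contains trees $T,T'$ with $e\in T\setminus T'$. The path in $T'$ between the ends of $e$ has an edge $f$ that joins the two components of $T-e$. Then $f\in T'\setminus T$, so $f$ is fractional too, and both $T-e+f$ and $T'-f+e$ are spanning trees.

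Let $d_e=\chi_f-\chi_e$, where $\chi$ denotes a unit vector. Moving a small weight $\varepsilon$ from $T$ to $T-e+f$ shows that $y+\varepsilon d_e\in P$. Moving it from $T'$ to $T'-f+e$ instead shows that $y-\varepsilon d_e\in P$. Let $D$ be the span of the vectors $d_e$ over all fractional edges $e$. By convexity, each $d\in D$ satisfies $y\pm\varepsilon d\in P$ for small enough $\varepsilon>0$. Also, $d$ vanishes on every edge that is not fractional in $y$.

If $\dim D>q$, then all $q$ linear functions vanish on some nonzero $d\in D$. This gives $y\pm\varepsilon d\in Q$, which is impossible as $y$ is extreme. So $D$ is spanned by at most $q$ of the vectors $d_e$, and these are supported on at most $2q$ edges in total. Every fractional edge $e$ is among these edges, because $d_e\in D$ is nonzero at $e$. ∎

**Lemma 3** *The algorithm performs at most $\log_2(8n)$ rounds.*

**Proof:** A laminar family of nonempty subsets of $V$ has fewer than $2n$ members. By Lemma 2 applied to (1), the initial point has at most $4n$ fractional edges. By Lemma 2 applied to (2), a round that starts with $|F|$ fractional edges ends with at most $2\lfloor |F|/4\rfloor\le |F|/2$. So round $t$ takes place only if $4n/2^{t-1}\ge1$. ∎

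### 3.1 Guarantee for the degree bounds

**Lemma 4** *If a round replaces $x$ by $y$, then $|y(\delta(S))-x(\delta(S))|\le16$ for all $S\in\mathcal C$.*

**Proof:** Let $w=y-x$. Since $|w_e|\le1$ for all $e$, consecutive terms of the sequence $p_0(w),\dots,p_{4|F|}(w)$ differ by at most 1. The sequence is zero at both ends and, by (2), at every index divisible by 16. Thus every index is within distance 8 of a zero, and $|p_j(w)|\le 8$ for all $j$. As $w$ vanishes outside $F$, Lemma 1 gives

$$|w(\delta(S))|=|p_j(w)-p_i(w)|\le16 .\qquad ∎$$

The initial point satisfies $x(\delta(S))\le b(S)$. By Lemmas 3 and 4, the final tree therefore satisfies $|T\cap\delta(S)|\le b(S)+16\log_2(8n)$ for all $S\in\mathcal C$.

### 3.2 Running time

We use two standard facts about $P$.

- It is described by linear constraints with $0/1$ coefficients and integer right-hand sides [Edm71].
- Linear functions can be minimized over it in polynomial time by the greedy algorithm. By the equivalence of optimization and separation [GLS88], an optimal extreme point of $P$ intersected with explicitly given rational constraints can then be found in time polynomial in the size of the input.

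It only remains to check that the numbers stay short from round to round. All constraint coefficients in (2) are integers of absolute value at most 2. If $N$ is a common denominator of the entries of $x$, then by Cramer's rule the next point has a common denominator of at most $N\cdot(2|E|)^{|E|}$. So each round adds $O(|E|\log|E|)$ bits to the denominator, and the algorithm runs in polynomial time. This proves Theorem 1. ∎

## A Extension to matroids and lower bounds

**Proof: [Theorem 2]** Run the same algorithm, with $P$ the base polytope of $M$ and with the lower bounds added to (1).

In the proof of Lemma 2, the edge $f$ now comes from the symmetric exchange theorem [Bru69]: for bases $T,T'$ and $e\in T\setminus T'$, there is $f\in T'\setminus T$ such that $T-e+f$ and $T'-f+e$ are both bases. The rest of that proof is unchanged.

The initial LP still bounds only $|\mathcal C|$ linear functions, so Lemma 3 holds as stated. Lemmas 1 and 4 use no property of trees, and Lemma 4 limits the change of each cut in both directions. Finally, both facts quoted in Section 3.2 hold for the base polytope of any matroid given by an independence oracle [Edm71, GLS88]. ∎
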